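# Exploiting the Structure Twice: Stochastic Gradient Methods on Compressed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Similar training examples can save time in two ways. They carry overlapping information, so fewer of them must be sampled. They also share coordinates, so a batch of them is cheap to process. We prove that in empirical risk minimization (ERM) these two savings multiply, with each other and with accelerated variance reduction, for every smooth convex loss.

We describe a compressed dataset by its *batch cost* and give two algorithms. CascadeSVRG works entirely on the compressed data, and is nearly optimal among span methods for every concave batch cost. CascadeERM also shrinks each batch to an effective dimension of the data. On binary data with clusters of squared diameter $\delta$, it improves the term $\sqrt{\delta n}$ in the running time of ClusterACDM to $\delta^{3/2}\sqrt{\min\{n,d\}}$. On binary data of VC dimension at most three, it runs in time $\widetilde O(nd+d/\sqrt\lambda)$, as if all feature vectors were identical.

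## 1 Introduction

We study the ERM problem
$$\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{i=1}^n\phi_i(\langle a_i,x\rangle)+r(x)\Big\}.\tag{1.1}$$
The rows $a_i$ of the data matrix $A$ have norm at most 1, each $\phi_i$ is convex and 1-smooth, and $r$ is $\lambda$-strongly convex with $\lambda\le 1/2$. Accelerated stochastic methods solve (1.1) in time $\widetilde O(nd+d\sqrt{n/\lambda})$ [2, 3].

Allen-Zhu, Yuan and Sridharan [1] asked how much faster training can be when the data form clusters. For the square loss and $s$ clusters of mean squared distance $\delta$, their ClusterACDM runs in time
$$\widetilde O\big(nd+d(\sqrt s+\sqrt{\delta n})/\sqrt\lambda\big).\tag{1.2}$$
They identified $\widetilde O(nd+d/\sqrt\lambda)$, the time for identical feature vectors, as the ideal.

Bound (1.2) charges $d$ operations for each vector. For discrete data this is wasteful, because nearby vectors agree in most coordinates. However, the shared work is only saved when many vectors are processed together, while stochastic methods owe their speed to processing few at a time. This paper reconciles the two.

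### 1.1 Known Results and Our Notion of Batch Cost

One line of work samples fewer rows. Agarwal et al. [4] use leverage scores to replace $\sqrt n$ by $\sqrt{\min\{n,d\}}$ for regression. Their extension to other losses needs $\phi_i''$ bounded below. Dereziński and Sidford [5] obtain finer spectral bounds for regression by recursive preconditioning.

Another line makes products with $A$ cheaper by storing differences between similar rows [6]. For binary matrices of VC dimension $k$, a product takes time $\widetilde O(n+dn^{1-1/k})$ after preprocessing [7, 8].

We summarize any such scheme by its *batch cost* $W(m)$, the time to multiply by $m$ chosen rows. Thus $W(n)$ plays the role of the compressed size. This notion does not depend on how the data are stored, and it covers clustered, sparse and relational data.

### 1.2 Our New Results

CascadeSVRG (Theorem 3.3) solves (1.1) in time
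$$\widetilde O\Big(W(n)+\max_{1\le m\le n}\frac{W(m)}{\sqrt{m\lambda}}\Big).\tag{1.3}$$
It applies to general smooth convex finite sums, for which Theorem 3.4 gives a matching lower bound.

Let $\Sigma=A^\top A/n$ and $d_{\rm eff}(\mu)=\operatorname{tr}\Sigma(\Sigma+\mu I)^{-1}$. CascadeERM (Theorem 4.1) solves (1.1) in time
$$\widetilde O(nd+\Gamma),\qquad \Gamma=\max_{\lambda\le\mu\le1}\sqrt{\mu/\lambda}\;W\big(1+d_{\rm eff}(\mu)\big).\tag{1.4}$$
For the square loss, $nd$ can be replaced by $W(n)$.

Without compression, $\Gamma=O(d(1+\operatorname{tr}\Sigma^{1/2})/\sqrt\lambda)$. This spectral quantity is the limit of the analysis in [1] for any rotation of the dual space, since the row norms of a matrix sum to at least its nuclear norm. Our interest is in going polynomially below it.

The table shows the consequences for binary data, with $\bar n=\min\{n,d\}$. Its last two columns give the coefficient of $d/\sqrt\lambda$. In the last row, $\delta$ bounds squared diameters.

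| Method | Losses | Additive term | $s$ clusters, $\delta\ge1/d$ | VC dimension $k\ge3$ |
|---|---|---|---|---|
| Katyusha [3] | smooth | $nd$ | $\sqrt n$ | $\sqrt n$ |
| Leverage scores [4] | ridge | $nd$ | $\sqrt{\bar n}$ | $\sqrt{\bar n}$ |
| ClusterACDM [1] | square | $nd$ | $\sqrt s+\sqrt{\delta n}$ | $n^{1/2-1/(2k+2)}$ |
| **CascadeSVRG** | smooth | $W(n)$ | $\sqrt s+\delta\sqrt n$ | $n^{1/2-1/k}$ |
| **CascadeERM** | smooth | $nd$ | $\sqrt s+\delta^{3/2}\sqrt{\bar n}$ | $\bar n^{1/2-3/(2k)}$ |

**Techniques Behind the Algorithms.** We refresh the gradient at every dyadic time scale, using large batches rarely and small batches often. To control the accumulated error, we attach one momentum buffer to each scale. The resulting method is accelerated, yet damps each oscillation at a rate nearly proportional to its frequency. The energy dissipated at each scale pays for the sampling noise at that scale.

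The same energy bound shows that, after a suitable smoothing, the curvatures of the $n$ losses change only $\widetilde O(n)$ times in total. This lets us sample by leverage scores with no lower bound on $\phi_i''$.

### 1.3 To Practitioners

CascadeSVRG needs only uniform batches and a proximal step, and it does not need to know $W$. It suits repeated training on data compressed once. CascadeERM has the better dependence on $\lambda$, but it is a theoretical algorithm. The logarithmic factors in both analyses are large, and we report no experiments.

### 1.4 Other Related Work

Our estimator descends from SVRG [9] and from nested variance reduction for nonconvex problems [10]. Mini-batch Katyusha [3] and the query trade-offs of [11] involve two kinds of queries, full and sampled. Several momentum buffers were used for damping in [12], and for accelerating stochastic least squares in [13].

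CascadeERM borrows several tools:

- scaling and iterative refinement [14];
- sketch-based tracking of coordinates from interior point methods [15];
- leverage score estimation by random projection and decreasing regularization [4, 16].

The closest work to Lemma C.4 is [17], which maintains leverage score overestimates at cost $\widetilde O(d^6)$ per batch of updates. We need a much smaller cost per batch. Our proof uses the determinant potential of [18] and the grouping method of [19]. When $\lambda$ is extremely small, direct and interior point solvers [5, 15, 17] remain faster where they apply.

**Roadmap.** Section 2 gives definitions. Sections 3 and 4 present the algorithms, and Section 5 applies them to clustered data. The analyses are in Appendices A–C.

## 2 Preliminaries

### 2.1 Batch Cost

**Definition 2.1.** *Let $W$ be concave and nondecreasing on $[0,\infty)$, with $W(m)\ge d+m$.*

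- *$W$ is a* batch cost *for $A$ if, for every set $S$ of rows, the products $A_Sx$ and $A_S^\top y$ take time $O(W(|S|))$.*
- *$W$ is an* average batch cost *for $f_1,\dots,f_n$ if summing the gradients of $m$ independent uniform components takes expected time $O(W(m))$, and the full gradient takes time $O(W(n))$.*

Concavity gives subadditivity, $W(cm)\le cW(m)$ for $c\ge1$, and $\mathbb EW(Y)\le W(\mathbb EY)$.

### 2.2 Convex Optimization

For $F=f+r$ with minimizer $x^*$ and minimum $F^*$, the *gap* of $x$ is $F(x)-F^*$. We write
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

We use exact real arithmetic. Evaluating $\phi_i'$, an elementary function or a root of a cubic takes unit time, as does drawing a standard scalar random variable. The proximal map of $r$ takes time $\widetilde O(d)$, and the row norms of $A$ are stored. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $d$, the condition number and $1/\varepsilon$, where $\varepsilon$ is the relative accuracy.

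## 3 CascadeSVRG Algorithm

### 3.1 Previous Solutions

SVRG and Katyusha compare the current point with a single snapshot. The batch size must then be chosen for the oldest information in use. We keep one snapshot per time scale and compare each with a slightly older one.

### 3.2 Our New Algorithm

Scale $F=f+r$ so that $r$ is 1-strongly convex and the convex function $f$ is $L$-smooth, with $L\ge1$. Let $T=2^J$ be the least power of two that is at least $4\sqrt L$. Put $N=C_1J^3T$ and $\gamma=c_1J^{-6}$, for a large integer constant $C_1$ and a small constant $c_1$. The routine $\mathrm{Est}_\sigma(y',y)$ estimates $\nabla f(y)-\nabla f(y')$ at *scale* $\sigma$.

**Algorithm 1** (Cascade). Start from $x_{-1}=x_{\rm in}$ and $v_{-1}=q^0_{-1}=\dots=q^J_{-1}=0$. For $t=0,\dots,N-1$:

1. Set $y_t=x_{t-1}+v_{t-1}$.
2. For $j=J,\dots,0$ such that $m=2^j$ divides $t$, set
$$G_{j,t}=\begin{cases}\nabla f(y_t)&\text{if }j=J\text{ or }t=0,\\ G_{j+1,t-m}+\mathrm{Est}_{T/m}(y_{t-m},y_t)&\text{else if }t/m\text{ is odd},\\ \tfrac12G_{j+1,t}+\tfrac12\big(G_{j+1,t-2m}+\mathrm{Est}_{T/m}(y_{t-2m},y_t)\big)&\text{otherwise.}\end{cases}$$
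3. With $v_t=x_t-x_{t-1}$ and $q^j_t=q^j_{t-1}+(v_t-q^j_{t-1})/(2^j+1)$, let $x_t$ solve
$$0\in G_{0,t}+\partial r(x_t)+Tv_t+T^2\sum_{j=0}^J(q^j_t-q^j_{t-1}).$$

Return the average of the $x_t$ with weights $\omega_t^2$, where $\omega_t=(1-|2t/N-1|)_+$.

Step 3 is one proximal step. Scale $\sigma$ is used $O(J^3\sigma)$ times.

**Definition 3.1.** *Fix a pseudometric $\rho$ with $\rho(x,y)^2\le D(x,y)$ for all $x,y$. The estimator is* admissible *if the error of each call $\mathrm{Est}_\sigma(y',y_t)$, where $\sigma=T/m$, can be written as $\alpha+\beta$ with the following properties. Both terms are square integrable and have mean zero given the past, and for some random $\chi\ge0$:*

1. *$\mathbb E[\|\beta\|^2/\sigma^2+\chi\mid\text{past}]\le\gamma\rho(y',y_t)^2$;*
2. *$|\langle\alpha,x-y_{t'}\rangle|\le\gamma D(x,y_{t'})+\chi$ for all $x$ and all $t'\in(t-m,t]$.*

**Proposition 3.2.** *Let $\Delta$ be the gap of $x_{\rm in}$. With an admissible estimator, the output of Algorithm 1 has expected gap at most $\Delta/2$. Moreover, for each power of two $m\le N$,*
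$$\mathbb E\sum_{t=0,m,2m,\dots}\rho(y_t,y_{t+m})^2=O(J^3\Delta).\tag{3.1}$$

**High-Level Intuition.** An error made at scale $T/m$ acts as a force for about $m$ steps. Its part $\beta$ is resisted by inertia, and its part $\alpha$ by the curvature of $f$. Its size is governed by how far the iterates recently moved in the distance $\rho$. The buffers keep the total squared movement small at every scale, which is (3.1). The proof is in Appendix A.

CascadeSVRG restarts Algorithm 1 with uniform batches as the estimator.

**Theorem 3.3.** *Let $f=\frac1n\sum_if_i$, with each $f_i$ convex and $L$-smooth. Let $r$ be $\lambda$-strongly convex and $\kappa=L/\lambda\ge2$. For every average batch cost $W$, CascadeSVRG reduces the expected gap by a factor $\varepsilon$ in expected time*
$$\widetilde O\Big(W(n)+\max_{1\le m\le n}W(m)\sqrt{\kappa/m}\Big).$$

*Proof.* After division by $\lambda$, each $f_i$ is $\kappa$-smooth. Take
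$$\rho(x,y)^2=\frac1{2\kappa n}\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2,$$
which is at most $D(x,y)$ by [20, Theorem 2.1.5].

At scale $\sigma$, average $\nabla f_i(y)-\nabla f_i(y')$ over $\lceil2\kappa/(\gamma\sigma^2)\rceil$ uniform indices. If this number is at least $n$, use the exact difference. The variance is at most $\gamma\sigma^2\rho^2$, so the estimator is admissible with $\alpha=0$ and $\chi=0$.

A scale with batch size $m$ has $\sigma=O(\sqrt{\kappa/(\gamma m)})$, and is therefore used $\widetilde O(\sqrt{\kappa/m})$ times. There are $O(J^3)$ further full gradients. Restart $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

Call a possibly randomized method a *span method* if it starts at 0 and its queries and output use only coordinates in which some earlier gradient was nonzero.

**Theorem 3.4.** *Fix $n$, $\kappa\ge2$ and $W$, and charge $W(m)$ for a batch of $m$ gradients at one point. There is a distribution of instances on $\ell_2$ on which every span method needs expected cost $\Omega(W(n)+\max_{1\le m\le n}W(m)\sqrt{\kappa/m})$ to reach $1/\kappa$ times its initial gap.*

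The proof is in Appendix B.

## 4 CascadeERM Algorithm

At scale $\sigma$, CascadeSVRG samples about $1/(\lambda\sigma^2)$ rows. CascadeERM samples about $d_{\rm eff}(\lambda\sigma^2)$ rows, which is never more.

**Algorithm 2** (CascadeERM). Repeat $O(\log(1/\varepsilon))$ times:

1. Around the current point, replace each loss by a self-concordant surrogate (Lemma C.5).
2. Minimize the surrogate objective by restarting Algorithm 1. During each run, track the curvature of each loss. In the estimator, treat rows whose curvature changed recently exactly, and sample the others by their leverage scores and displacements.

**Theorem 4.1.** *Let $W$ be a batch cost for $A$. Given a point and an upper bound $\Delta$ on its gap, with probability at least $0.99$ CascadeERM finds a point of gap at most $\varepsilon\Delta$ for (1.1) within time $\widetilde O(nd+\Gamma)$. For the square loss, the same guarantee can be had in time $\widetilde O(W(n)+\Gamma)$.*

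The term $nd$ pays for $\widetilde O(n)$ curvature changes at the full price $d$ each. The remaining work is done in batches at the compressed price. The proof is in Appendix C. We do not know whether $nd$ can be replaced by $W(n)$ for all losses.

## 5 Consequences for Clustered Data

In this section $a_i\in\{\pm1/\sqrt d\}^d$, so squared distance is $4/d$ times Hamming distance. If the mean squared distance to $s$ centers is at most $\delta$, the eigenvalues of $\Sigma$ after the first $s$ sum to at most $\delta$. Hence
$$d_{\rm eff}(\mu)\le\min\{\bar n,\ 1/\mu,\ s+\delta/\mu\}.\tag{5.1}$$

An $(s,\delta)$ *raw clustering* [1] is a partition into $s$ clusters, each with mean pairwise squared distance at most $\delta$.

**Corollary 5.1.** *Given such a clustering with $1/d\le\delta\le1$, after $O(nd)$ preprocessing CascadeSVRG runs in time*
$$\widetilde O\big(d(s+\delta n)+d(\sqrt s+\delta\sqrt n)/\sqrt\lambda\big).$$
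*If the clusters have squared diameter at most $\delta$, CascadeERM runs in time*
$$\widetilde O\big(nd+d(\sqrt s+\delta^{3/2}\sqrt{\bar n})/\sqrt\lambda\big).$$

*Proof.* Store each cluster's coordinate-wise majority vector, and each row's difference from it. The differences have at most $\delta d$ nonzeros on average, and in the worst case under the diameter assumption. A batch processes each center at most once. So $W(m)=O(d+d\min\{m,s\}+\delta dm)$, and the first bound is (1.3).

For the second, put $m=d_{\rm eff}(\mu)$. By (5.1), $\sqrt\mu\min\{m,s\}\le\sqrt s$ and $\sqrt\mu\,m\le\sqrt s+\sqrt{\delta\bar n}$. Substitute into (1.4). ∎

Suppose next that the rows show $O(q^k)$ patterns on any $q$ columns, for a constant $k\ge1$. By the Sauer–Shelah lemma this holds for VC dimension $k$. It also holds when the features are halfspace tests on a latent point in $\mathbb R^k$.

**Corollary 5.2.** *For such data there is a preprocessing step of time $\widetilde O(nd)$, which succeeds with high probability and needs no given clustering, such that:*

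- *for $k\ge2$, CascadeSVRG runs in time $\widetilde O\big((n+dn^{1-1/k})(1+1/\sqrt{n\lambda})\big)$;*
- *CascadeERM runs in time $\widetilde O\big(nd+d\,\bar n^{\max\{0,\,1/2-3/(2k)\}}/\sqrt\lambda\big)$.*

*Proof.* Order the columns randomly. For $q=0,1,2,4,\dots$ and finally $q=d$, cluster the rows by their first $q$ entries. Two rows at Hamming distance $h$ stay together with probability at most $e^{-qh/d}$. So with high probability, level $q\ge1$ has $O(q^k)$ clusters of Hamming diameter $\widetilde O(d/q)$.

The clusters are nested. Each stores the difference between its representative and its parent's. A batch product visits only the ancestors of its rows, so
$$W(m)=\widetilde O\Big(d+m+\sum_q\frac dq\min\{m,q^k\}\Big)=\widetilde O(d+m+dm^{1-1/k}).$$
This gives the first bound.

Taking $q\approx\mu^{-1/(k+1)}$ in (5.1), or $q=d$ if that is smaller, gives $d_{\rm eff}(\mu)=\widetilde O(m)$ with $m=\min\{\bar n,\mu^{-k/(k+1)}\}$. Since $\sqrt\mu\le m^{-(k+1)/(2k)}$ and $1\le m\le d$, we get $\sqrt\mu\,W(m)=\widetilde O(dm^{1/2-3/(2k)})$. ∎

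# Appendix

## A Convergence Analysis for Algorithm 1

### A.1 Two Lemmas

For the analysis, continue the algorithm forever, using exact differences from time $N$ on. Put $e_t=G_{0,t}-\nabla f(y_t)$. For $t<0$ put $x_t=x_{\rm in}$ and $v_t=e_t=0$.

Index the calls to Est before time $N$ by $c$. Call $c$ has time $t_c$, scale $\sigma_c=T/m_c$ and error $\alpha_c+\beta_c$. Let $\rho_c$ be the distance between its two arguments.

**Lemma A.1.** *We have $e_t=\sum_c\theta_c(t)(\alpha_c+\beta_c)$, where $\theta_c(t)$ is $1$ or $\frac12$ times $(1-|t-t_c-m_c+1|/m_c)_+$.*

*Proof.* Place the error $G_{j,t}-\nabla f(y_t)$ at position $t+2^j-1$, taking it to be zero for $t\le0$. Let $e^j$ be the piecewise linear interpolant. The knots of $e^{j+1}$ are among those of $e^j$. Step 2 says that at each knot, $e^j$ equals $e^{j+1}$ plus $1$ or $\frac12$ times the new error. Sum over $j$, using $e^J=0$ and $e^0=e$. ∎

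Write $(Kv)_t=Tv_t+T^2\sum_j(q_t^j-q_{t-1}^j)$. For square-summable sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ include a sum over time. With $z=1-e^{-\mathrm i\vartheta}$, define dual norms through the Fourier transform:
$$\|v\|_\pm^2=\frac1{2\pi}\int_{-\pi}^{\pi}(T+T^2|z|)^{\pm1}\,\|\hat v(\vartheta)\|^2\,d\vartheta .$$

**Lemma A.2.** *We have $\langle Kv,v\rangle\ge\frac15\|v\|_+^2$, $\ \|Kv\|_-\le(J+1)\|v\|_+$ and $\|\theta_c\|_-^2\le J/\sigma_c^2$.*

*Proof.* The causal filter $K$ has symbol $T+T^2\sum_jz/(1+2^jz)$. Since $\operatorname{Re}z\ge0$, we have $|1+mz|\ge1$, which gives the second claim. Also
$$\operatorname{Re}\frac z{1+mz}\ge\frac{m|z|^2}{(1+m|z|)^2}.$$
If $|z|\ge1/T$, some $m=2^j$ has $m|z|\in[1,2]$, and its term is at least $2|z|/9$. If $|z|<1/T$, the term $T$ suffices. This gives the first claim.

Finally, $|\hat\theta_c|\le m_c$ and $|z|\ge2|\vartheta|/\pi$. So $\|\theta_c\|_-^2\le m_c^2\ln(1+2T)/(2T^2)\le J/\sigma_c^2$. ∎

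### A.2 Proof of Proposition 3.2

Put $g=-Kv-e$ and $\eta_t=\frac L2\|x_t-y_t\|^2=\frac L2\|v_t-v_{t-1}\|^2$. For $t\ge0$, Step 3 says $g_t\in\nabla f(y_t)+\partial r(x_t)$. Since $D(x_t,y_t)\le\eta_t$, every $x$ satisfies
$$\langle g_t,x_t-x\rangle\ge F(x_t)-F(x)+D(x,y_t)-\eta_t.\tag{A.1}$$
Let $V=\|v\|_+^2$. As $|z|\le2$, we have $\sum_t\eta_t\le LV/T^2\le V/16$.

**Step 1: energy.** Sum (A.1) with $x=x_{t-1}$ over $0\le t\le t'$. By causality, Lemma A.2 and the bound on $\sum\eta_t$ apply to $v$ truncated after $t'$. Since $e$ has finite support, the truncations are bounded in norm. So $v$ and $g$ are square summable, and letting $t'\to\infty$ gives
$$V\le8(\Delta+|\langle e,v\rangle|).\tag{A.2}$$

**Step 2: movement at lag $l$.** For $l\ge1$ define
$$H_l=\frac1l\sum_{t\ge0}\big(D(x_{t+l},y_t)+D(x_{t-l},y_t)\big),\qquad \varphi^l_t=\frac{2x_t-x_{t+l}-x_{t-l}}l .$$
The sequence $\varphi^l$ is a difference of two averages of shifts of $v$, so $\|\varphi^l\|_+\le2\sqrt V$.

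Sum (A.1) with $x=x_{t\pm l}$ over $0\le t\le t'$. The function values telescope to
$$\sum_{t=0}^{l-1}\big(F(x_t)-F(x_{\rm in})\big)+\sum_{t=t'-l+1}^{t'}\big(F(x_t)-F(x_{t+l})\big).$$
The first sum is at least $-l\Delta$. The second has nonnegative lower limit by (A.1), because $g_t,v_t,\eta_t\to0$. Lemma A.2 then gives
$$H_l\le\Delta+(2J+3)V+|\langle e,\varphi^l\rangle|.\tag{A.3}$$

Let $X=\mathbb EV+\sup_l\mathbb EH_l$. It is finite, since (A.2) and (A.3) bound $V$ and every $H_l$ by $O(J)(\Delta+\|e\|_-^2)$.

**Step 3: chaining.** Let $R_l=\frac1l\sum_{t\ge0}\rho(y_t,y_{t+l})^2$. The triangle inequality through $x_{t+l}$ gives $R_l\le2H_l+V$.

Fix $m=2^j$. Let $u_0=0$ and $u_{i+1}=u_i+2^ib_i$, with independent fair bits $b_i$. Join $t$ to $t+m$ by the path
$$t+u_0,\dots,t+u_j,\quad t+m+u_j,\dots,t+m+u_0,$$
which has $2j+1$ edges. Each $u_i$ is uniform on $\{0,\dots,2^i-1\}$. Cauchy–Schwarz and averaging over the bits give
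$$\sum_{t=0,m,2m,\dots}\rho(y_t,y_{t+m})^2\le(2j+1)\sum_{i\le j}R_{2^i}.\tag{A.4}$$
For $m\le N$ the expectation is $O(J^2X)$. Summing over scales, $\mathcal R:=\sum_c\mathbb E\rho_c^2=O(J^3X)$.

**Step 4: noise.** Let $b=\sum_c\theta_c\beta_c$. The $\beta_c$ are martingale differences, so Lemma A.2 and admissibility give
$$\mathbb E\|b\|_-^2\le J\gamma\mathcal R.\tag{A.5}$$

To treat the $\alpha_c$, fix $l\ge1$ and consider deterministic weights $w_c$ with
$$|w_c(s)|\le\frac2{\max\{l,m_c\}},\qquad \operatorname{supp}w_c\subseteq\{0,\pm l\}+[t_c,t_c+2m_c).\tag{A.6}$$
Let $\bar y_c$ be the mean of $y_{t'}$ over the window $t'\in(t_c-m_c,t_c]$. We claim that
$$\sum_c\mathbb E\Big|\sum_sw_c(s)\langle\alpha_c,x_s-\bar y_c\rangle\Big|\le12\gamma\mathcal R+72J\gamma X.\tag{A.7}$$

Apply condition 2 of Definition 3.1 and average over $t'$. Since $\sum_s|w_c(s)|\le12$, the terms $\chi$ contribute at most $12\gamma\mathcal R$. The calls with a given $m_c=m$ have disjoint windows. Their lags $s-t'$ take at most $9m$ values, each of magnitude at most $4\max\{l,m\}$. Their terms $D$ therefore contribute at most
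$$\gamma\cdot\frac2{m\max\{l,m\}}\cdot9m\cdot4\max\{l,m\}\,X=72\gamma X .$$
This proves (A.7).

Now let $\varphi=\varphi^l$, or $\varphi=v$ with $l=1$. Summation by parts gives $\sum_s\theta_c(s)\varphi_s=\sum_sw_c(s)x_s$, where $w_c$ sums to zero and satisfies (A.6). By (A.5) and (A.7),
$$\mathbb E|\langle e,\varphi\rangle|=O(\sqrt\gamma J^2X).$$
Then (A.2) and (A.3) give $X=O(J\Delta+\sqrt\gamma J^3X)$. For small $c_1$ this yields $X=O(J\Delta)$, and (3.1) follows from (A.4).

**Step 5: convergence.** Put $u_t=x_t-x^*$, $\varphi_t=\omega_t^2u_t$ and $P=\sum_t\omega_t^2(F(x_t)-F^*)$. Strong convexity gives $\|\omega u\|^2\le2P$. Also
$$\varphi_t-\varphi_{t-1}=(\omega_t-\omega_{t-1})(\omega_tu_t+\omega_{t-1}u_{t-1})+\omega_t\omega_{t-1}v_t .$$
We have $|\omega_t-\omega_{t-1}|\le1/T$, $\|v\|^2\le V/T$ and $T+T^2|z|\le2T+T^3|z|^2$. Hence $\|\varphi\|_+^2=O(TP+T^2V)$.

By (A.1) with $x=x^*$,
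$$P\le-\langle Kv+e,\varphi\rangle+V/16.$$
In the terms containing $\alpha_c$, we may replace $x^*$ by $\bar y_c$ without changing the expectation. The weights $\theta_c(s)\omega_s^2/T$ satisfy (A.6) with $l=1$, so these terms contribute $O(TX)$. With Lemma A.2 and (A.5),
$$\mathbb EP\le O(J)\sqrt{X(T\,\mathbb EP+T^2X)}+O(TX).$$
Thus $\mathbb EP=O(J^2TX)=O(J^3T\Delta)$. Since $\sum_t\omega_t^2\ge N/3$, convexity of $F$ completes the proof for large $C_1$. ∎

## B Proof of Theorem 3.4

We distribute the links of Nesterov's chain [20] among the components, as in earlier finite-sum lower bounds [21]. Fix $m\le n$. Let $O_1,O_2,\dots$ be independent uniform subsets of $[n]$ of size $h=\lfloor n/m\rfloor$. With the constant $x_0=1$, define
$$f_i(x)=\frac L8\sum_{l:\,i\in O_l}(x_l-x_{l-1})^2,\qquad r(x)=\frac\lambda2\|x\|^2 .$$
Each $f_i$ is convex and $L$-smooth, and the initial gap is at most $L/8$.

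The minimizer is $x_l^*=q^l$, where $q<1$ and $q+1/q=2+4n/(\kappa h)$. Hence $\ln(1/q)\le\sqrt{8m/\kappa}$. A point supported on the first $l$ coordinates has gap at least $\frac\lambda2q^{2l+2}$. The method must also leave 0, so it must reveal $\Omega(1+\sqrt{\kappa/m})$ coordinates.

A batch reveals at most one coordinate. Until coordinate $l-1$ is revealed, the history is independent of $O_l$. The next $\lfloor m/2\rfloor$ indices queried then miss $O_l$ with probability at least $1/2$. In that case, by subadditivity, revealing coordinate $l$ costs at least $W(m/2)\ge W(m)/2$.

The expected cost is therefore $\Omega(W(m)(1+\sqrt{\kappa/m}))$. Choose the best $m$. ∎

## C Analysis of CascadeERM

### C.1 Conventions

Put $\kappa=1/\lambda$. Divide $F$ by $\lambda$ and the rows by $\sqrt{n\lambda}$, rescaling the losses to match. Then $F(x)=\sum_i\phi_i(\langle a_i,x\rangle)+r(x)$, with each $\phi_i$ 1-smooth, $r$ 1-strongly convex, and $\|A\|_F^2\le\kappa$.

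For a matrix $B$ with rows $b_i$ and a scale $\sigma\ge1$, define
$$M=B^\top B+\sigma^2I,\qquad\tau_i=b_i^\top M^{-1}b_i,\qquad\mathrm{df}_B(\sigma)=\sum_i\tau_i .$$
We call the $\tau_i$ *scores*. Since $\mathrm{df}_A(\sigma)=d_{\rm eff}(\lambda\sigma^2)$, whenever $B^\top B\preceq\widetilde O(1)A^\top A$ and $1\le\sigma\le\widetilde O(\sqrt\kappa)$ we have
$$\sigma\,W(1+\mathrm{df}_B(\sigma))=\widetilde O(\Gamma).\tag{C.1}$$

Let $\ell$ be a large constant times $\log(2nd\kappa/\varepsilon)$. A quantity is *negligible* if it is at most $e^{-C\ell}$, for a constant $C$ as large as we wish. "W.h.p." means outside an event of negligible probability. We use three standard facts.

- **(F1)** Keep row $i$ independently with probability $p_i\ge\min\{1,C\ell\tau_i\}$ and scale it by $p_i^{-1/2}$. The result $\widetilde B$ satisfies $\frac12M\preceq\widetilde M\preceq2M$ w.h.p., where $\widetilde M=\widetilde B^\top\widetilde B+\sigma^2I$ [22, Lemma 4].
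- **(F2)** A Gaussian projection to $O(\ell/\epsilon^2)$ dimensions preserves the squared norm of a fixed vector within $1\pm\epsilon$ w.h.p.
- **(F3)** The map $M\mapsto b^\top M^{-1}b$ is convex, and $\mathrm{df}_B(\sigma)$ is concave and monotone in $B^\top B$.

We analyze an idealized run, in which a failed randomized subroutine is replaced by a correct answer at no cost. There are polynomially many calls, so the real and idealized runs coincide w.h.p. Expectations below refer to the idealized run.

### C.2 Sampling

**Lemma C.1.** *One can store rows $b_i$, at cost $\widetilde O(d)$ per row inserted or changed, and answer the following adaptive queries. Given $Q\in\mathbb R^{d\times O(\ell)}$, return each $i$ independently with probability $p_i=\min\{1,\|Q^\top b_i\|^2\}$. A query takes expected time $\widetilde O(d)(1+\sum_ip_i)$.*

*Proof.* Use a binary tree of height $H=O(\ell)$ on the rows. Each node stores $\sum_ig_ib_i^\top$ over its leaves, for Gaussian vectors $g_i$ of dimension $O(\ell H^2)$. By (F2) this estimates the node's mass, the sum of $m_i=\|Q^\top b_i\|^2$ over its leaves, within $1\pm\epsilon$ for $\epsilon=1/(10H)$.

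Give leaf $i$ intensity $2m_i$. Give a node of height $h\ge1$ intensity $2(1+3\epsilon)^h$ times its estimate. A node's intensity is at least the sum of its children's, and at most a constant times its mass.

Explore all nodes of intensity at least 1, and return each explored leaf with probability $p_i$. At each maximal unexplored node, release a Poisson number of particles with mean equal to its intensity. A particle moves to a child with probability equal to the ratio of the intensities, and otherwise dies. The unexplored leaves receive independent Poisson counts with means $2m_i<1$. Return such a leaf, if it is hit, with probability $m_i/(1-e^{-2m_i})\le1$.

Each level has $O(\sum_ip_i)$ explored nodes, which gives the time bound.

As long as the estimates are correct, the output law does not depend on the $g_i$. Couple the run with one that uses an exact sampler. That run's queries are independent of the $g_i$, so w.h.p. all their estimates are correct. ∎

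With $d=1$, the lemma samples from explicitly stored probabilities at cost $\widetilde O(1)$ per sample.

**Lemma C.2.** *Let $B$ have at most $n$ rows and $\|B\|^2=\widetilde O(\kappa)$. Let $h$ be a vector and $\Lambda=C\ell/\gamma^2$. Sample a set $S$ with independent probabilities $p_i\ge\max\{1/n,\min\{1,\Lambda\tau_i\}\}$. Then the error*
$$\xi=\sum_{i\in S}h_ib_i/p_i-B^\top h$$
*equals $B^\top u+\beta$, where $u$ and $\beta$ have mean zero and*
$$\mathbb E\big[\|u\|^2+\|\beta\|^2/\sigma^2\big]=O(\|h\|^2/\Lambda).$$
*If also $p_i\ge\min\{1,\Lambda h_i^2\}$, we can ensure that $\|u\|_\infty\le\gamma/8$ always.*

*Proof.* Write $\xi=B^\top\zeta$ with $\zeta_i=(\mathbf 1_{i\in S}/p_i-1)h_i$. Put $u^0=BM^{-1}\xi$ and $\beta^0=\sigma^2M^{-1}\xi$. Then $\xi=B^\top u^0+\beta^0$ and
$$\mathbb E\big[\|u^0\|^2+\|\beta^0\|^2/\sigma^2\big]=\mathbb E\,\xi^\top M^{-1}\xi\le\sum_{p_i<1}\tau_ih_i^2/p_i\le\|h\|^2/\Lambda .$$
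This proves the first claim.

For the second, let $\Pi=BM^{-1}B^\top$, so that $u^0_k=\sum_i\Pi_{ki}\zeta_i$. We have $|\Pi_{ki}|\le\sqrt{\tau_i}$ and $\sum_i\Pi_{ki}^2\le1$. So each summand has magnitude at most $1/\Lambda$, and the variance is at most $1/\Lambda$. By Bernstein's inequality, the event $\mathcal G=\{\|u^0\|_\infty\le\gamma/16\}$ holds w.h.p.

Take $u=u^0\mathbf 1_{\mathcal G}-\mathbb E[u^0\mathbf 1_{\mathcal G}]$ and $\beta=\beta^0+B^\top(u^0-u)$. Since $\|u^0\|\le n\|h\|$ always, $\mathbb E\|u^0-u\|^2$ is a negligible multiple of $\|h\|^2$. ∎

Suppose $f$ is quadratic with Hessian $B^\top B$. Take $\rho^2=D$ and $h=B(y-y')$. The first part of the lemma then gives an admissible estimator, with $\alpha=B^\top u$ and $\chi=\|u\|^2/(2\gamma)$.

### C.3 Computing and Maintaining Scores

**Lemma C.3.** *Let $B$ consist of multiples of $m$ distinct rows of $A$. Let $\sigma\le T_0=\widetilde O(\sqrt\kappa)$ be powers of two with $\|B\|\le T_0$. In expected time*
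$$\widetilde O\Big(W(m)+\sum_{\sigma'=\sigma,2\sigma,\dots,4T_0}\frac{\sigma'}\sigma\,W(1+\mathrm{df}_B(\sigma'))\Big)$$
*one can overestimate all scores within a factor 2 at each of these scales, and solve a system in $M$ to negligible relative error.*

*Proof.* At scales $\sigma'\ge T_0$, use the estimates $\|b_i\|^2/\sigma'^2$. Then proceed downwards.

Suppose the scores are known at all scales from $2\sigma'$ up. To solve a system at scale $\sigma'$ with right side $w$, minimize $f+r$, where
$$f(x)=\frac{\|Bx\|^2}{2\sigma'^2},\qquad r(x)=\frac12\|x\|^2-\frac{\langle w,x\rangle}{\sigma'^2}.$$
Use $O(\ell)$ restarts of Algorithm 1, with $L=T_0^2/\sigma'^2$ and the quadratic estimator. Its scales are at least 2, so it needs only known scores. The scores at scale $\sigma''$ are used $\widetilde O(\sigma''/\sigma')$ times, each time for a batch of expected size $\widetilde O(1+\mathrm{df}_B(\sigma''))$. Proposition 3.2 and Markov's inequality give negligible error w.h.p.

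At scale $\sigma'$ we have $\tau_i=\|BM^{-1}b_i\|^2+\sigma'^2\|M^{-1}b_i\|^2$. By (F2), $O(\ell)$ solves and products with $B$ estimate all these scores. ∎

For the square loss, apply Lemma C.3 to $A$ and restart Algorithm 1 with the quadratic estimator. By (C.1) the expected time is $\widetilde O(W(n)+\Gamma)$. With Markov's inequality, this proves the last sentence of Theorem 4.1.

**Lemma C.4.** *Fix a power of two $\sigma=\widetilde O(\sqrt\kappa)$. Let $B$ consist of distinct rows of $A$ with multipliers $\widetilde O(1)$, and let it undergo polynomially many adaptive batches of insertions and deletions. One can maintain explicit numbers $c_i\ge\max\{\tau_i,1/n\}$ with $\mathbb E\sum_ic_i=\widetilde O(1+\mathrm{df}_A(\sigma))$. The expected amortized cost is $\widetilde O(d)$ per row inserted, plus $\widetilde O(\Gamma/\sigma)$ per batch.*

*Proof.* **Reduction to deletions.** Group the rows by insertion batch, following the binary expansion of the number of batches so far. There are $O(\ell)$ groups. Each batch rebuilds one group, and each row takes part in $O(\ell)$ rebuilds. Scores within a group overestimate scores in $B$. So it suffices to handle one group of $n_0$ rows under deletions. From now on $B$, $M$ and $\tau_i$ refer to this group.

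**The invariant.** Compute estimates $\tilde\tau_i\in[\tau_i,2\tau_i]$ by Lemma C.3. Set
$$\nu=\Big(1+\sum_i\tilde\tau_i\Big)/n_0,\qquad c_i=c_i^0=8\tilde\tau_i+\nu .$$
Let $\widetilde M$ denote a sample as in (F1) with $p_i=\min\{1,C\ell c_i\}$. Define $\bar\tau_i=\mathbb E\,b_i^\top\widetilde M^{-1}b_i$, with the expectation over this sample only. By (F3), $\bar\tau_i\ge\tau_i$.

We maintain $c_i\ge\bar\tau_i$. Initially $\bar\tau_i\le c_i^0/4$ by (F1). Raising the probabilities cannot increase $\bar\tau_i$, by (F3), because the sparser sample is an unbiased subsample of the denser one.

**Deleting a batch.** Let $\eta$ be a small constant times $1/\ell$. Multiply the outer products of the departing rows by $1-\eta$ repeatedly, until their sum has norm at most $\eta/n$, and then remove them. This takes $O(\ell^2)$ *steps*.

Suppose a step subtracts $R$ from $M$. Draw a fresh $\widetilde M$, and let $\widetilde R$ be the corresponding sample of $R$. Then $\widetilde R\preceq\eta\widetilde M$, so
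$$(\widetilde M-\widetilde R)^{-1}-\widetilde M^{-1}\preceq2\widetilde M^{-1}\widetilde R\widetilde M^{-1}.$$
Thus $\bar\tau_i$ grows by at most $2\,\mathbb EY_i$, where $Y_i=b_i^\top\widetilde M^{-1}\widetilde R\widetilde M^{-1}b_i$.

By (F2), $O(\ell)$ solves in $\widetilde M$ give a matrix $Q$ with $Z_i=\|Q^\top b_i\|^2\in[Y_i/2,2Y_i]$, up to negligible additive error. Use Lemma C.1 to select row $i$ with probability $\min\{1,Z_i/(\eta\nu)\}$. If it is selected, add $16\max\{Z_i,\eta\nu\}$ to $c_i$.

If (F1) fails for this sample, the idealized run adds nothing. This changes expectations negligibly, since $Y_i\le\|b_i\|^2$.

**Correctness.** Let $I$ be the increment of $c_i$ in a step, and $\bar I$ its conditional mean. While the invariant holds, $\bar\tau_i$ grows by at most $\bar I/4$ plus a negligible term. Also $I=O(\eta c_i)$, because $Y_i\le2\eta\tau_i$ under (F1).

For adapted increments in $[0,a]$, the process $\exp(\sum(\bar I/2-I)/a)$ is a supermartingale. Apply this, for each $j\le O(\ell)$, to the steps that start with $c_i\le2^jc_i^0$. W.h.p., after every step,
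$$\sum\bar I\le2(c_i-c_i^0)+O(\eta\ell)\,c_i .$$
Therefore $\bar\tau_i\le c_i^0/2+(c_i-c_i^0)/2+O(\eta\ell)c_i\le c_i$, and the invariant persists.

**Cost.** Under (F1), $\sum_iY_i=O(\operatorname{tr}\widetilde RM^{-1})$. Moreover
$$\mathbb E\operatorname{tr}\widetilde RM^{-1}=\operatorname{tr}RM^{-1}\le\ln\det M-\ln\det(M-R).$$
Over the life of the group these terms sum to at most $\ln\det(I+B_0^\top B_0/\sigma^2)=O(\ell)\,\mathrm{df}_{B_0}(\sigma)$, where $B_0$ is the initial matrix. Hence the final sum of the $c_i$ has expectation $\widetilde O(\nu n_0)=\widetilde O(1+\mathrm{df}_A(\sigma))$.

Each selection adds at least $\eta\nu$. So there are $\widetilde O(n_0)$ selections in expectation, at cost $\widetilde O(d)$ each.

By (F3), $\mathbb E\,\mathrm{df}_{\widetilde B}(\sigma')\le\mathrm{df}_B(\sigma')$ at every scale. Lemma C.3, the concavity of $W$ and (C.1) then bound the expected cost of each solve by $\widetilde O(\Gamma/\sigma)$. A rebuild costs $\widetilde O(n_0d+\Gamma/\sigma)$. ∎

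### C.4 Surrogate Losses

**Lemma C.5.** *Let $\phi$ be convex and 1-smooth, let $s\in\mathbb R$, and put $b(u)=\phi(s+u)-\phi(s)-\phi'(s)u$. Let $U\ge2$ be a power of two. From $O(\log U)$ values of $\phi'$ one can build a convex function $\psi$ with*
$$b(u)-O(\log^2U)\le\psi(u)\le\tfrac14b(4u)+O(1)\qquad(|u|\le U).$$
*Either $\psi=0$, or $0<\psi''\le O(\log U)$ and $|\psi'''|\le2(\psi'')^{3/2}$ everywhere. Its first two derivatives take time $O(\log U)$ to evaluate.*

*Proof.* Let $\bar b(0)=\bar b'(0)=0$. Let $\bar b'$ be piecewise linear, with $\bar b'(\pm2^j)=b'(\pm2^{j+1})$ for $1\le2^j\le U$, and constant beyond $\pm U$. Its slopes lie in $[0,2]$. For $1\le|u|\le U$, the value $\bar b'(u)$ lies between $b'(u)$ and $b'(4u)$. Integrating gives
$$b(u)-O(1)\le\bar b(u)\le\tfrac14b(4u)+O(1).$$

The function $\bar b$ is a sum of $O(\log U)$ pieces, one for each interval of positive slope $w$. Each piece has the form
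$$\max_{0\le y\le Y}\{y(\pm u-a)-y^2/(2w)\},$$
where $a$ and $Y/w$ lie in $[0,U]$. Add $\ln(y/Y)+\ln(1-y/Y)$ inside each maximum, and let $\psi$ be the resulting sum.

This lowers each piece. On $|u|\le U$ it lowers it by $O(\log U)$, as one sees by moving the old maximizer a fraction $U^{-2}$ of the way to $Y/2$.

Up to affine changes, a new piece is the conjugate of $h(y)=y^2/(2w)-\ln y-\ln(Y-y)$, which satisfies $|h'''|\le2(h'')^{3/2}$. The conjugate has second derivative $1/h''\in(0,2]$ and third derivative of magnitude $|h'''|/(h'')^3$. So it satisfies the same inequality, which is preserved under sums. ∎

The inequality on $\psi'''$ says that $(\psi'')^{-1/2}$ is 1-Lipschitz. With $u=\sqrt{\psi''(s)}\,|s'-s|$, it follows that
$$(1+u)^{-2}\le\psi''(s')/\psi''(s)\le(1-u)^{-2},\tag{C.2}$$
where the upper bound needs $u<1$. Integrating twice,
$$\psi(s')-\psi(s)-\psi'(s)(s'-s)\ge u-\ln(1+u)\ge\tfrac14\min\{u,u^2\}.\tag{C.3}$$
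By (C.2), the metric $\min\{1,|\int_s^{s'}\sqrt{\psi''}|\}$ is within a factor 2 of $\min\{1,u\}$.

**Lemma C.6.** *Let $f(x)=\sum_i\psi_i(\langle a_i,x\rangle)$, with $\psi_i$ as in Lemma C.5 and $\log U=O(\ell)$. From a point of gap $\Delta$, Algorithm 1 can be run with an admissible estimator in expected time $\widetilde O(nd+\Delta d+\Gamma)$.*

*Proof.* Discard the rows with $\psi_i=0$, and take $L=O(\ell\kappa)$. Let $\rho_i(x,y)$ be the above metric for $\psi_i$ between $\langle a_i,x\rangle$ and $\langle a_i,y\rangle$. Put $\rho^2=\frac1{16}\sum_i\rho_i^2$. By (C.3), $\rho^2\le D$.

**Tracking curvatures.** To *refresh* row $i$ at time $t$, set $\bar s_i=\langle a_i,y_t\rangle$, $w_i=\psi_i''(\bar s_i)$ and $b_i=\sqrt{w_i}\,a_i$. Initialize all rows this way at time 0, and store the $b_i$ by Lemma C.1.

At each time $t\ge1$, before Step 2, query $Q=C\ell(y_t-y_{t-m})$ for every power of two $m$ dividing $t$. Then refresh all returned rows.

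The time since a row's last refresh splits into $O(\ell)$ dyadic intervals. The row was not returned for any of them, so $\langle b_i,y\rangle$ changed by less than $1/(C\ell)$ over each. Hence, after the refreshes at time $t$,
$$\sqrt{w_i}\,|\langle a_i,y_t\rangle-\bar s_i|\le\tfrac14 .\tag{C.4}$$
By (C.2), $\psi_i''\in[w_i/2,2w_i]$ on this whole interval around $\bar s_i$.

Applying (C.4) at time $t-1$ and the triangle inequality, a query returns
$$\widetilde O\big(\rho(y_{t-1},y_t)^2+\rho(y_{t-m},y_t)^2\big)$$
rows in expectation. By (3.1), once admissibility is shown, there are $\widetilde O(\Delta)$ refreshes in expectation.

**The estimator.** Consider a call $\mathrm{Est}_\sigma(y',y_t)$ with $\sigma=T/m$. Call a row *young* if it was refreshed at a positive time in $(t-2m,t]$, and *old* otherwise. Compute the contribution of the young rows exactly.

Let $B$ consist of the old rows, and keep it in one copy of Lemma C.4 for each scale. The old rows contribute $B^\top h$, where
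$$h_i=\frac{\psi_i'(\langle a_i,y_t\rangle)-\psi_i'(\langle a_i,y'\rangle)}{\sqrt{w_i}} .$$
By (C.4), $|h_i|\le2|\langle b_i,y_t-y'\rangle|\le1$. So $\|h\|^2=O(\rho(y',y_t)^2)$.

Take the union of two independent samples of old rows. The first has probabilities $\min\{1,\Lambda c_i\}$. The second comes from Lemma C.1 with $Q=2\sqrt\Lambda(y_t-y')$. Batch products give $h_i$ and the combined probability $p_i$ for every sampled row, and then the estimate of Lemma C.2. Both hypotheses of that lemma hold.

**Admissibility.** Take $\alpha=B^\top u$ and $\chi=2\|u\|^2/\gamma$. Condition 1 follows from Lemma C.2.

For condition 2, fix $x$ and $t'\in(t-m,t]$, and put $z_i=|\langle b_i,x-y_{t'}\rangle|$. The old rows satisfy (C.4) at time $t'$. So (C.3) gives $D(x,y_{t'})\ge\frac18\sum_i\min\{z_i,z_i^2\}$, with the sum over old rows. Since $|u_i|\le\gamma/8$,
$$|u_i|z_i\le\frac\gamma8\min\{z_i,z_i^2\}+\frac2\gamma u_i^2 .$$
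Summing over $i$ gives condition 2.

**Cost.** The contributions are as follows.

- Initialization and full gradients cost $\widetilde O(nd)$.
- At each scale, a refresh causes at most two exact evaluations, one deletion and one insertion. These cost $\widetilde O(\Delta d)$ in total.
- The queries to Lemma C.1 for tracking and for the second sample cost $\widetilde O(d(N+\Delta))$, by (3.1). Here $dN=\widetilde O(\Gamma)$.
- The first sample and the batch overhead of Lemma C.4 cost $\widetilde O(\Gamma/\sigma)$ per call, and scale $\sigma$ has $\widetilde O(\sigma)$ calls. ∎

### C.5 Proof of Theorem 4.1

Suppose the current point $\bar x$ has gap at most $\mathcal E$. Replacing $F(x)$ by $c^{-2}F(cx)$ preserves our normalization, so we may assume $\mathcal E=n\ell^3$.

Let $U$ be the least power of two above $5\sqrt{\kappa\mathcal E}$, and apply Lemma C.5 to each $\phi_i$ at $\langle a_i,\bar x\rangle$. With $f=F-r$, define
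$$\widetilde F(x)=f(\bar x)+\langle\nabla f(\bar x),x-\bar x\rangle+\sum_i\psi_i(\langle a_i,x-\bar x\rangle)+r(x).$$
The additive errors of the lemma total $O(n\ell^2)\le\mathcal E/100$. Since $\|\bar x-x^*\|\le\sqrt{2\mathcal E}$, the lemma and the convexity of $r$ give
$$\widetilde F(\bar x)\le F^*+1.01\mathcal E,\qquad\widetilde F\big(\tfrac34\bar x+\tfrac14x^*\big)\le F^*+0.76\mathcal E .$$

On the ball of radius $5\sqrt{\mathcal E}$ around $\bar x$ we have $\widetilde F\ge F-0.01\mathcal E$. On its boundary, strong convexity gives $F\ge F^*+6\mathcal E$. So the convex set $\{\widetilde F\le F^*+2\mathcal E\}$ lies inside the ball. In particular, $\bar x$ has gap at most $1.02\mathcal E=\widetilde O(n)$ for $\widetilde F$.

Absorb the linear term into $r$, and restart the method of Lemma C.6 $O(\ell)$ times. By Proposition 3.2, this takes expected time $\widetilde O(nd+\Gamma)$ and w.h.p. gives a point $x$ with $\widetilde F(x)\le\min\widetilde F+0.01\mathcal E$. This point lies in the ball, so $F(x)\le F^*+0.78\mathcal E$.

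After $O(\log(1/\varepsilon))$ rounds the gap is at most $\varepsilon\Delta$. Markov's inequality for the total time completes the proof. ∎
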